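# On the Price of Excluding Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold and Long studied learning from conditionally independent boolean variables, of which $K$ out of $N$ have a small edge $\gamma$ over random guessing. For one family of parameter values, they showed that requiring an expected fraction $\lambda$ of a classifier's variables to be relevant forces an error of at least $\lambda/4-o(1)$, although unrestricted algorithms have error going to $0$. We give asymptotically matching upper and lower bounds on the best error under this requirement, uniformly over $N$, $K$ and the sample size. For their family the answer is $\lambda/2+o(1)$. We also find the sharp sample size at which accurate learning stops needing irrelevant variables. Above it there is a range in which limiting them still shrinks the exponent of the error, by a factor that we compute.

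**Keywords:** Feature Selection, False Discovery Rate, Learning Theory

## 1 Introduction

A classifier is often asked both to predict well and to indicate which variables matter. Helmbold and Long (2012) showed that these goals can conflict. This paper works out how much accuracy the second goal costs.

We use their setting. There are two equally likely classes and $N$ boolean variables that are independent given the class. Of these, $K$ are relevant and match the label with probability $1/2\pm\gamma$, and the others are fair coins. An algorithm sees $m$ examples. It is *$\lambda$-exclusive* if, in expectation, at least a fraction $\lambda$ of the variables in its classifier are relevant. Write $\mathrm{err}(\lambda)$ for the smallest worst-case error of such an algorithm. The main theorem of Helmbold and Long says that if $\gamma\to0$ and
$$
K=\gamma^{-2}e^{\ln(1/\gamma)^{1/3}},\qquad N=Ke^{\ln(1/\gamma)^{1/4}},\qquad m=2\ln(32)/\gamma^2, \tag{1}
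$$
then $\mathrm{err}(\lambda)\ge\lambda/4-o(1)$. They also show that $\mathrm{err}(0)\to0$ for these values.

Our main result (Theorem 6) holds for every $N$, $K<N$ and $m$, once $\gamma$ is below an absolute constant. It states that
$$
F(\lambda-C\delta)^{1+C\delta}\ \le\ \mathrm{err}(\lambda)\ \le\ F(\lambda+C\delta)^{1-C\delta},
\qquad \delta=\sqrt{\gamma\ln(1/\gamma)}. \tag{2}
$$
Here $C$ is an absolute constant and $F$ is an explicit convex function, computed from the behavior of a single variable. The lower bound applies to arbitrary classifiers, and the upper bound comes from weighted voting. Since the approximation is in the exponent, (2) is informative even for exponentially small errors.

Now let $\gamma\to0$, $N/K\to\infty$ and $\gamma^2K\to\infty$, and fix $\lambda,\eta\in(0,1)$. Evaluating $F$ reveals two critical sample sizes. The first is
$$
m_*=\frac{\left(\sqrt{\ln(\gamma^2N)}-\sqrt{\ln(\gamma^2K)}\right)^2}{2\gamma^2}. \tag{3}
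$$
Theorem 11 shows that if $m\le(1-\eta)m_*$, then
$$
\mathrm{err}(\lambda)=\lambda/2+(1-\lambda)\,\mathrm{err}(0)+o(1). \tag{4}
$$
So an exclusive algorithm can do no better than to discard its data with probability $\lambda$ and otherwise ignore the constraint. If $m\ge(1+\eta)m_*$ (and, for instance, $K\le e^{1/\gamma}$), then $\mathrm{err}(\lambda)\to0$. For the $K$ and $N$ of (1), this raises $\lambda/4$ to the exact value $\lambda/2$. It also extends the bound to sample sizes up to $(1-\eta)\ln(1/\gamma)^{1/6}/(8\gamma^2)$, where the constant $8$ is sharp.

The second critical size is $\ln(N/K)/(2\gamma^2)$. At any constant fraction of it, exclusive algorithms miss the optimal error exponent even when their error goes to $0$. Theorem 13 gives the loss in closed form. For example, at half this sample size, $\mathrm{err}(1/2)=\mathrm{err}(0)^{2/3+o(1)}$ whenever $\mathrm{err}(0)\to0$.

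**Relationship to Previous Work.** The model and the notion of exclusiveness are due to Helmbold and Long (2012), whose lower bound is the strongest we know of for this problem. We reuse two of their steps. One is to choose the relevant variables at random, following Ehrenfeucht et al. (1989). The other is to rank variables by their posterior probability of relevance. Their proof then counts the relevant variables in the classifier. To get matching bounds, we must also account for the learner's uncertainty about which ones they are.

In a related Gaussian model, Donoho and Jin (2008, 2009) found that the ideal selection threshold can have false discovery rate tending to $1$. They also found that false discovery rate thresholding succeeds in a smaller region than ideal thresholding. Those results concern particular linear classifiers. Formula (3) has the same shape as the boundary $(1-\sqrt{1-\beta})^2$ from that literature. Jin (2009) and Ingster, Pouet and Tsybakov (2009) proved lower bounds for all classifiers, with no constraint on the variables used, and Moryoussef and Kipnis (2026) study a multiclass version. Song and Cheng (2018) relate false discoveries to estimation error in regression.

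Nie and Wu (2023) showed that, for a fixed two-group mixture, the optimal tradeoff between false discovery and false non-discovery rates is a convex envelope, attained by randomizing between two thresholds. The definition of $F$ follows their idea. Our loss is the error of an arbitrary classifier, and our bounds are uniform as the relevant variables become rare and weak. Posterior means were used as voting weights by Efron (2009) and by Greenshtein and Park (2009). Comparing a fixed number of relevant variables with an independent prior is a theme of compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024). We prove the comparisons we need directly.

Section 2 lists tail bounds, and Section 3 applies them to weighted votes. Section 4 analyzes the learning algorithms, and Section 5 proves that they are optimal. Section 6 derives the two critical sample sizes. Section 7 treats unknown parameters and variables of unequal strength.

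## 2 Tail bounds

Throughout, $\gamma$ is below a sufficiently small absolute constant, and $o(1)$ refers to $\gamma\to0$. The constants in $O(\cdot)$ are absolute in Sections 2–5, except in Lemma 4. Let $\bar\Phi$ be the upper tail of the standard normal distribution. Bounds (6)–(9) are proved in the appendix.

- The Hoeffding (1963) bound. If $D$ has mean zero and $|D|\le b$, then $\mathbb E e^D\le e^{b^2/2}$. If $\xi_1,\dots,\xi_j\in[-1,1]$ are independent and $u\ge0$, then
$$
\mathbb P\Big[\sum_i(\xi_i-\mathbb E\xi_i)\ge u\Big]\le e^{-u^2/(2j)}. \tag{5}
$$

- For $x,b\ge0$ and $a\ge1$,
$$
\tfrac12e^{-x-x^2/2}\le\bar\Phi(x)\le\tfrac12e^{-x^2/2}, \tag{6}
$$
$$
\bar\Phi(ax+b)\ge\bar\Phi(x)^{a^3e^{3b}}. \tag{7}
$$

- A form of the Cramér–Feller theorem (Feller, 1943). Let the $\xi_i$ be independent and centered, with $|\xi_i|\le\beta$ and total variance $1$. If $x\ge0$ and $(1+x)\beta$ is below a small absolute constant, then
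$$
\mathbb P\Big[\sum_i\xi_i>x\Big]=\bar\Phi(x)^{1+O((1+x)\beta)}. \tag{8}
$$
The same holds with $\ge$ in place of $>$.

- A uniform Chernoff bound. Let the pairs $(B_i,T_i)\in[0,1]\times[0,m+1)$ be independent, with each $T_i$ continuously distributed. Put $\hat g(t)=\sum_{i:T_i\ge t}B_i$ and $g=\mathbb E\hat g$. For $0<\delta\le1$,
$$
W=\sup_{0\le t\le m+1}\big(|\hat g(t)-g(t)|-\delta g(t)\big)\quad\text{satisfies}\quad \mathbb E e^{\delta W/2}\le36/\delta^2. \tag{9}
$$

## 3 The accuracy of weighted votes

We encode labels and variables by $\pm1$. Let $1\le K<N$. A *source* is a vector $\theta\in\{-1,0,1\}^N$ whose support $\mathcal R$, the set of relevant variables, has size $K$. It generates an example $(X,Y)$ as follows:

- the label $Y$ is uniform;
- the agreements $U_i=X_iY$ are independent of $Y$ and of one another;
- $\mathbb P[U_i=1]=1/2+\gamma\theta_i$.

A classifier $f:\{\pm1\}^N\to\{\pm1\}$ *includes* a variable if flipping that variable changes $f$ on some input. Let $V(f)$ be the set of included variables, and let
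$$
\mathrm{rel}(f)=|V(f)\cap\mathcal R|/|V(f)|.
$$
We set $\mathrm{rel}(f)=1$ for constant $f$. This is the usual convention for false discovery rates, and it makes lower bounds strongest (see also Section 7.3).

Error rates will be expressed through
$$
\Psi(v)=\bar\Phi(2\gamma\sqrt v).
$$

**Theorem 1.** *Let $v\ge1/\gamma$. Let $\xi_i\in[-2,2]$ be independent, and suppose their sum has mean $(1+O(\gamma))2\gamma v$ and variance $(1+O(\gamma))v$. Then $\mathbb P[\sum_i\xi_i<0]$ and $\mathbb P[\sum_i\xi_i\le0]$ are both $\Psi(v)^{1+O(\sqrt\gamma)}$.*

**Proof.** Standardize $-\sum_i\xi_i$ and apply (8), with $x=(1+O(\gamma))2\gamma\sqrt v$ and $\beta=O(1/\sqrt v)$. Then $(1+x)\beta=O(\sqrt\gamma)$, and (7) lets us replace $x$ by $2\gamma\sqrt v$. ∎

**Corollary 2.** *Suppose examples are generated as above, but with $\mathbb EU_i=2\gamma u_i$ for arbitrary $u_i\in[-1,1]$. Let $v=\sum_iu_i^2$. Every classifier has error at least $\Psi(v)^{1+O(\sqrt\gamma)}$.*

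**Proof.** The Bayes classifier is the sign of $\sum_i\operatorname{artanh}(2\gamma u_i)X_i$. If $v\ge1/\gamma$, apply Theorem 1 to $\xi_i=\operatorname{artanh}(2\gamma u_i)U_i/(2\gamma)=(1+O(\gamma^2))u_iU_i$.

Otherwise, add variables until $\sum_iu_i^2=1/\gamma$, which cannot increase the Bayes error. By (7), $\Psi(1/\gamma)\ge2^{-1-O(\sqrt\gamma)}$. Since $\Psi(v)\le1/2$, the claim follows. ∎

## 4 Learning

An algorithm receives $m\ge1$ independent examples. It may be randomized and may know $N$, $K$ and $\gamma$. Its error is the probability that its classifier is wrong on a fresh example, averaged over training sets.

Let $Z_i$ be the sum of $X_iY$ over the training set. Define the *score* $T_i$ to be $|Z_i|$ plus an independent uniform number in $[0,1)$, which serves to break ties.

Consider a *generic variable* $(\Theta,Z,T)$, whose type $\Theta$ is $+1$ or $-1$ with probability $K/(2N)$ each and is $0$ otherwise. Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation given $\Theta=0$. With $h=\operatorname{artanh}(2\gamma)$, the likelihood ratio of type $\pm1$ to type $0$ is $(1-4\gamma^2)^{m/2}e^{\pm hZ}$. Define
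$$
\ell(z)=(1-4\gamma^2)^{m/2}\cosh(hz),\qquad a(z)=\tanh(hz),\qquad \omega(z)=\frac{K\ell(z)}{N-K}.
$$
By Bayes' rule, the posterior probability of relevance is $p(z)=\omega(z)/(1+\omega(z))$, and the posterior mean of $\Theta$ is $\mu(z)=a(z)p(z)$. The functions $\ell$, $p$ and $a^2$ increase with $|z|$.

For a threshold $t\in[0,m+1]$, let
$$
n(t)=N\,\mathbb P[T\ge t],\qquad k(t)=N\,\mathbb E[p(Z);T\ge t],\qquad v(t)=N\,\mathbb E[\mu(Z)^2;T\ge t].
$$
These functions are nonincreasing, and $v\le k\le n$. The ratio $\rho(t)=k(t)/n(t)$, extended by $\rho(m+1)=1$, is nondecreasing.

If $g$ is unchanged when its first two arguments are both negated, then every source satisfies
$$
\sum_i\mathbb E\,g(\theta_i,Z_i,T_i)=N\,\mathbb E\,g(\Theta,Z,T). \tag{10}
$$
In particular, $n(t)$ is the expected number of variables with score at least $t$, and $k(t)$ is the expected number of these that are relevant.

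Algorithm $\mathcal M_t$ works as follows. If $v(t)<1/\gamma$, it outputs a constant. Otherwise it selects $V=\{i:T_i\ge t\}$ and outputs the sign of $\sum_{i\in V}\mu(Z_i)X_i$, with $\operatorname{sign}(0)=1$. Should this vote fail to include some variable of $V$, the algorithm flips its value at one uniformly random point of $\{\pm1\}^V$. A function that ignores a variable equals $1$ at an even number of points, so after the flip all of $V$ is included.

**Theorem 3.** *On every source, the output $f$ of $\mathcal M_t$ satisfies $\mathbb E\,\mathrm{rel}(f)\ge\rho(t)-\sqrt\gamma$. The error of $\mathcal M_t$ is at most $\Psi(v(t))^{1-O(\sqrt\gamma)}$.*

**Proof.** Drop the argument $t$. If $v<1/\gamma$, then $\mathrm{rel}(f)=1$ and the error is $1/2$, while $\Psi(v)\ge2^{-1-O(\sqrt\gamma)}$. So assume $v\ge1/\gamma$.

We have $n\,\mathrm{rel}(f)\ge|V\cap\mathcal R|-\big||V|-n\big|$ and $\operatorname{Var}|V|\le n$. Therefore
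$$
\mathbb E\,\mathrm{rel}(f)\ge\rho-1/\sqrt n, \tag{11}
$$
which proves the first claim because $n\ge1/\gamma$.

Let $\xi_i=\mu(Z_i)\mathbf 1[T_i\ge t]U_i$, where $U_i$ comes from the test example. These are independent. By (10),
$$
\sum_i\mathbb E\xi_i=2\gamma N\,\mathbb E[\Theta\mu(Z);T\ge t]=2\gamma v,\qquad \sum_i\mathbb E\xi_i^2=v.
$$
Also $(\mathbb E\xi_i)^2\le4\gamma^2\mathbb E\xi_i^2$, so Theorem 1 bounds the error of the vote. The flip adds at most $\mathbb E2^{-|V|}\le e^{-n/2}\le e^{-v/2}$, which is $O(\gamma)\Psi(v)$ by (6). Since $\Psi\le1/2$, a factor $1+O(\gamma)$ can be absorbed into the exponent. ∎

With few examples, $v(0)$ has a simple form.

**Lemma 4.** *If $\gamma\to0$, $N/K\to\infty$ and $\gamma^2m=O(1)$, then $v(0)=(1+o(1))(K^2/N)\sinh(4\gamma^2m)$.*

**Proof.** Since $N\,\mathbb P[Z=z]=(N-K)(1+\omega(z))\mathbb P_0[Z=z]$,
$$
v(0)=\frac{K^2}{N-K}\,\mathbb E_0\frac{(a\ell)^2}{1+\omega}.
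$$
The function $a\ell$ is half the difference of the two likelihood ratios, so
$$
\mathbb E_0(a\ell)^2=\tfrac12\big((1+4\gamma^2)^m-(1-4\gamma^2)^m\big)=(1+o(1))\sinh(4\gamma^2m).
$$
The denominator $1+\omega$ reduces this by at most $\mathbb E_0[(a\ell)^2\omega]\le\frac K{N-K}\mathbb E_0[h^2Z^2e^{3h|Z|}]$. By (5), this is $O(\gamma^2mK/N)$. ∎

## 5 Lower bound

We now show that no algorithm does appreciably better than running $\mathcal M_t$ with a randomly chosen $t$.

**Definition 5.** Fix $N,K,\gamma,m$. An algorithm is *$\lambda$-exclusive* if its output satisfies $\mathbb E\,\mathrm{rel}(f)\ge\lambda$ on every source. Let $\mathrm{err}(\lambda)$ be the infimum, over these algorithms, of the largest error on any source. For $\lambda\le1$, let
$$
F(\lambda)=\inf\big\{\mathbb E\,\Psi(v(t)):\ t\text{ a random threshold with }\mathbb E\rho(t)\ge\lambda\big\},
$$
and let $F(\lambda)=1/2$ for $\lambda>1$.

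The function $F$ is nondecreasing, and it is convex on $(-\infty,1]$. Also $F(\lambda)=\Psi(v(0))$ for $\lambda\le0$, and $F(1)=1/2$. Helmbold and Long require exclusiveness at all parameter values at once. Our lower bound needs it only at the given values, so it covers their algorithms as well.

From here on, $\delta=\sqrt{\gamma\ln(1/\gamma)}$.

**Theorem 6.** *There are absolute constants $C,\gamma_0>0$ such that, for all $\gamma\le\gamma_0$, $1\le K<N$, $m\ge1$ and $\lambda\in[0,1]$,*
$$
F(\lambda-C\delta)^{1+C\delta}\le\mathrm{err}(\lambda)\le F(\lambda+C\delta)^{1-C\delta}.
$$
*Moreover, $\mathrm{err}(0)=\Psi(v(0))^{1+O(\delta)}$, and for $\lambda<1$,*
$$
|\mathrm{err}(\lambda)-F(\lambda)|=O\big(\delta/(1-\lambda)\big). \tag{12}
$$

For the lower bound, draw the source uniformly at random. Let $S$ consist of the training set, the scores and the algorithm's random bits. The key step is that, for most $S$, every classifier is nearly dominated by a single threshold.

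**Lemma 7.** *There is an event $\mathcal G$, determined by $S$ and of probability $1-O(\gamma)$, on which the following holds. For every classifier $f$ there is a threshold $t$ with*
$$
\mathbb E[\mathrm{rel}(f)\mid S]\le\rho(t)+O(\delta)\qquad\text{and}\qquad\mathbb P[f(X)\ne Y\mid S]\ge\Psi(v(t))^{1+O(\delta)}.
$$

**Proof (of Theorem 6).** For the upper bound, draw $t$ with $\mathbb E\rho(t)\ge\lambda+\sqrt\gamma$ and run $\mathcal M_t$. By Theorem 3 and Jensen's inequality, this algorithm is $\lambda$-exclusive and has error at most $(\mathbb E\Psi(v(t)))^{1-O(\sqrt\gamma)}$. If $\lambda+\sqrt\gamma>1$, output a constant instead. When $\lambda=0$ we may simply run $\mathcal M_0$.

For the lower bound, take any $\lambda$-exclusive algorithm, and let $t=t(S)$ be the threshold that Lemma 7 assigns to its output. Averaging over sources gives $\mathbb E[\rho(t)\mid\mathcal G]\ge\lambda-O(\delta)$. By Jensen's inequality, the average error is at least
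$$
\mathbb P[\mathcal G]\;\mathbb E[\Psi(v(t))\mid\mathcal G]^{1+O(\delta)}\ge(1-O(\gamma))\,F(\lambda-O(\delta))^{1+O(\delta)}.
$$
Some source has at least this error. Since $F\le1/2$, the leading factor can be absorbed into the exponent.

Finally, $|x^{1\pm C\delta}-x|=O(\delta)$ on $[0,1]$, and convexity gives $|F(\lambda\pm C\delta)-F(\lambda)|\le C\delta/(1-\lambda)$. This proves (12). ∎

The next three subsections prove Lemma 7. The difficulty is that exactly $K$ variables are relevant, so the posterior is not a product distribution.

### 5.1 Relevant Variables and the Posterior

Write $\ell_i,a_i,p_i$ for $\ell(Z_i),a(Z_i),p(Z_i)$. Given $S$, a set of size $K$ equals $\mathcal R$ with probability proportional to the product of its weights $\ell_i$. Given also $\mathcal R$, the $\theta_i$ with $i\in\mathcal R$ are independent with means $a_i$. Let $q_i=\mathbb P[i\in\mathcal R\mid S]$, viewed as a function of the weights.

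**Lemma 8.** *For any positive weights:*

*(a) If $\ell_i\ge\ell_j$, then $q_i\ge q_j$.*

*(b) If each weight other than $\ell_i$ is multiplied by its own factor in $[1-2\gamma,1+2\gamma]$, then $q_i$ is multiplied by a factor in $[1/(1+2\gamma),1/(1-2\gamma)]$.*

**Proof.** Let $e_s$ be the elementary symmetric polynomial of degree $s$, with $e_{-1}=0$. Let $E_s$ be its value on the weights other than $\ell_i$ and $\ell_j$. Part (a) follows from $q_i-q_j=(\ell_i-\ell_j)E_{K-1}/e_K(\ell_1,\dots,\ell_N)$.

For (b), write $q_i=\ell_i/(\ell_i+d)$, where $d$ is $e_K/e_{K-1}$ evaluated on the weights other than $\ell_i$. For $j\ne i$,
$$
d=\frac{E_K+\ell_jE_{K-1}}{E_{K-1}+\ell_jE_{K-2}}.
$$
This is nondecreasing in $\ell_j$, by Newton's inequality $E_{K-1}^2\ge E_KE_{K-2}$. Since $d$ is also homogeneous of degree one, it changes by a factor in $[1-2\gamma,1+2\gamma]$. ∎

### 5.2 Bounding Exclusiveness

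For a set $V$ of variables, let $v_V=\sum_{i\in V}a_i^2q_i^2$. We control both $v_V$ and the expected fraction of relevant variables in $V$ using the same threshold.

**Lemma 9.** *There is an event $\mathcal G$, determined by $S$ and of probability $1-O(\gamma)$, on which every set $V$ has a threshold $t$ with*
$$
\sum_{i\in V}q_i\le(\rho(t)+O(\delta))|V|\qquad\text{and}\qquad v_V\le(1+O(\delta))v(t)+1/\gamma.
$$

**Proof.** For each fixed source, apply (9) with $B_i$ equal in turn to $1$, $\mathbf 1[i\in\mathcal R]$, $p_i$ and $a_i^2p_i^2$. By (10), the mean functions are $n$, $k$, $k$ and $v$, whatever the source.

Let $W$ be the largest of the four suprema, let $w=4\delta/\gamma$, and let $\mathcal G$ be the event $\mathbb E[W\mid S]\le w$. The inequalities of Jensen and Markov give
$$
\mathbb P[\mathcal G^c]\le144\,\delta^{-2}e^{-\delta w/2}\le144\gamma.
$$
Take conditional expectations given $S$. On $\mathcal G$, for all $t$, the sums of $1$, $q_i$, $p_i$ and $a_i^2p_i^2$ over $\{i:T_i\ge t\}$ are each within $\delta g(t)+w$ of the corresponding mean function $g(t)$.

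Number the variables by decreasing score. Then $a_i^2$ and $p_i$ are nonincreasing in $i$, and so is $q_i$ by Lemma 8(a). It therefore suffices to treat $V=\{1,\dots,j\}$. If $j<1/\gamma$, take $t=m+1$. Otherwise take $t=T_j$, and put $\kappa=(1+\delta)/(1-\delta)\le2$. Since $(1-\delta)n(t)\le j+w$,
$$
\sum_{i\le j}q_i\le(1+\delta)\rho(t)n(t)+w\le\kappa\rho(t)j+3w.
$$
As $w/j\le4\delta$, this is the first inequality.

For the second, compare the sums of $q_i$ and of $p_i$ at each threshold $T_s$. This gives $\sum_{i\le s}q_i\le\kappa\sum_{i\le s}p_i+3w$ for all $s$. By summation by parts,
$$
\sum_{i\le j}u_iq_i\le\kappa\sum_{i\le j}u_ip_i+3w\qquad\text{whenever }1\ge u_1\ge\dots\ge u_j\ge0.
$$
Use this with $u_i=a_i^2q_i$ and then with $u_i=a_i^2p_i$:
$$
v_V\le\kappa\sum_{i\le j}a_i^2p_iq_i+3w\le\kappa^2\sum_{i\le j}a_i^2p_i^2+9w\le\kappa^2(1+\delta)v(t)+13w.
$$
For small $\gamma$ we have $13w\le1/\gamma$. ∎

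### 5.3 Large Error

One test example barely moves the posterior. This lets us compare its distribution with a product distribution, even on very unlikely events.

**Lemma 10.** *For every $S$ and every classifier $f$, with $V=V(f)$,*
$$
\mathbb P[f(X)\ne Y\mid S]\ge\Psi(v_V)^{1+O(\sqrt\gamma)}.
$$

**Proof.** Number the variables so that $V=\{1,\dots,j\}$. Let $Q$ be the law of $(Y,U_1,\dots,U_j)$ for the test example, given $S$. Let $\Pi$ be the law under which these are independent, $Y$ is uniform, and $U_i$ has mean $c_i=2\gamma a_iq_i$. Under $Q$, too, $Y$ is uniform and independent of the $U_i$.

Conditioning on $U_1,\dots,U_{i-1}$ multiplies each weight $\ell_s$ with $s<i$ by $1+2\gamma a_sU_s$. It changes neither the other weights nor the mean of $\theta_i$ given $i\in\mathcal R$. By Lemma 8(b), the conditional mean $b_i=\mathbb E_Q[U_i\mid U_1,\dots,U_{i-1}]$ therefore satisfies $|b_i-c_i|\le2\gamma|c_i|/(1-2\gamma)$. Now
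$$
\frac{d\Pi}{dQ}=\prod_{i\le j}(1+D_i),\qquad D_i=\frac{1+c_iU_i}{1+b_iU_i}-1.
$$
Under $Q$, each $D_i$ has mean zero given $U_1,\dots,U_{i-1}$, and $|D_i|\le4\gamma|c_i|$. Applying Hoeffding's moment bound one coordinate at a time, and then (6),
$$
\mathbb E_Q\Big(\frac{d\Pi}{dQ}\Big)^{1/\gamma}\le\mathbb E_Q\,e^{\sum_iD_i/\gamma}\le e^{8\sum_ic_i^2}=e^{32\gamma^2v_V}\le\Psi(v_V)^{-16}.
$$
Let $A$ be the event that $f$ is wrong. Hölder's inequality gives $\Pi(A)\le Q(A)^{1-\gamma}\Psi(v_V)^{-16\gamma}$. Corollary 2 gives $\Pi(A)\ge\Psi(v_V)^{1+O(\sqrt\gamma)}$. Solving for $Q(A)$ proves the lemma. ∎

**Proof (of Lemma 7).** Apply Lemma 9 to $V=V(f)$, taking $t=m+1$ if $V$ is empty. Its first inequality bounds $\mathbb E[\mathrm{rel}(f)\mid S]$. Its second gives
$$
2\gamma\sqrt{v_V}\le(1+O(\delta))\,2\gamma\sqrt{v(t)}+2\sqrt\gamma.
$$
Lemma 10 and (7) now give the bound on the error. ∎

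## 6 When irrelevant variables are necessary

In this section $\lambda,\eta\in(0,1)$ are constants and $\gamma\to0$. Both $L=\ln(N/K)$ and $G=\ln(\gamma^2K)$ go to infinity. (If $\gamma^2K$ stays bounded, Corollary 2 shows that no classifier has vanishing error.)

### 6.1 Vanishing error

**Theorem 11.** *Let $m_*$ be given by (3).*

*(a) If $m\le(1-\eta)m_*$, then $\mathrm{err}(\lambda)=\lambda/2+(1-\lambda)\mathrm{err}(0)+o(1)$. Moreover, an algorithm that achieves $\mathrm{rel}(f)\ge\lambda$ with probability $1-o(1)$, uniformly over sources, has worst-case error at least $1/2-o(1)$.*

*(b) If $m\ge(1+\eta)m_*$ and $G=o(m)$, then $\mathrm{err}(\lambda)\to0$.*

The condition $G=o(m)$ in (b) is automatic when $K\le e^{1/\gamma}$, because $G/m_*\le8\gamma^2G(G+L)/L^2$.

**Proof.** Put $y=\gamma\sqrt{2m}$ and $y_*=\gamma\sqrt{2m_*}=\sqrt{G+L}-\sqrt G$, so that $y_*^2+2y_*\sqrt G=L$. Let $z(x)=2\gamma m+x\sqrt{2m}$. For $x\ge-y/4$, the definition of $\ell$ gives
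$$
\ln\ell(z(x))=(1+O(\gamma^2))(y^2+2xy)+O(1). \tag{13}
$$

(a) Let $c=\sqrt{1-\eta}$ and $x=\sqrt{G/c}$. Since $y\le cy_*$, we have $y^2+2xy\le\sqrt c\,L$. By (13), $p(z)\to0$ uniformly over $|z|\le z(x)$. By (5), the expected number of relevant variables with $|Z_i|>z(x)$ is at most $2Ke^{-G/c}=o(\gamma^{-2})$.

Hence there is $\zeta\to0$ such that $k(t)\le\zeta n(t)+\zeta/\gamma^2$ for all $t$. According to whether $n(t)\ge\sqrt\zeta/\gamma^2$ or not, every threshold satisfies
$$
\rho(t)\le\zeta+\sqrt\zeta\qquad\text{or}\qquad\Psi(v(t))\ge\bar\Phi(2\zeta^{1/4}). \tag{14}
$$
Since also $\Psi(v(t))\ge F(0)$, in both cases
$$
\Psi(v(t))\ge F(0)+\rho(t)\big(1/2-F(0)\big)-o(1),
$$
uniformly in $t$. Averaging gives $F(\lambda)\ge\lambda/2+(1-\lambda)F(0)-o(1)$. Convexity gives the reverse inequality, and (12) proves the first claim.

For the second claim, draw the source uniformly and take $t(S)$ from Lemma 7. On the part of $\mathcal G$ where the first case of (14) holds, Markov's inequality gives $\mathbb P[\mathrm{rel}(f)\ge\lambda\mid S]=o(1)$. That part must therefore have probability $o(1)$. On the rest of $\mathcal G$, the conditional error is at least $1/2-o(1)$.

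(b) Let $c=(1+\eta)^{-1/4}$, $x=c\sqrt G$ and $t=\lceil z(x)\rceil$. Since $y\ge y_*/c^2$, we have $y^2+2xy\ge L/c$. By (13), $p(z)$ and $a(z)^2$ tend to $1$ uniformly over $|z|\ge t$. So $\rho(t)\to1$ and $v(t)=(1-o(1))k(t)$.

Because $x=o(\sqrt m)$, bound (8) gives $k(t)\ge Ke^{-(1+o(1))c^2G}$. Thus $\gamma^2v(t)\to\infty$, and Theorem 3 shows that $\mathcal M_t$ is eventually $\lambda$-exclusive and has vanishing error. ∎

**Corollary 12.** *Let $K$ and $N$ be as in (1), rounded to integers. Then*
$$
\mathrm{err}(\lambda)\to\begin{cases}\lambda/2&\text{if }\ 2\ln32\le\gamma^2m\le(1-\eta)\ln(1/\gamma)^{1/6}/8,\\[2pt]0&\text{if }\ \gamma^2m\ge(1+\eta)\ln(1/\gamma)^{1/6}/8.\end{cases}
$$
*If $\gamma^2m\to b\in(0,\infty)$, then $\mathrm{err}(0)=\exp\big(-(2\sinh(4b)+o(1))\gamma^2K^2/N\big)$.*

**Proof.** Since $\gamma^2K^2/N\to\infty$, the last claim follows from Theorem 6, Lemma 4 and (6). Extra examples can be ignored, so $\mathrm{err}(0)\to0$ whenever $\gamma^2m\ge2\ln32$. Finally, $L=o(G)$ gives $\gamma^2m_*\sim L^2/(8G)=\ln(1/\gamma)^{1/6}/8$, and Theorem 11 applies. ∎

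For $b=2\ln32$, the optimal coefficient $2\sinh(4b)$ is about $2^{40}$. The coefficient in the upper bound of Helmbold and Long is $1$.

Other parameter values give a much larger gap in sample size. If $K=\gamma^{-6}$ and $N=\gamma^{-7}$, then Theorem 3 and Lemma 4 show that one example suffices for vanishing error. A $\lambda$-exclusive algorithm needs $(1-o(1))(\sqrt5-2)^2\ln(1/\gamma)/(2\gamma^2)$ examples.

### 6.2 The exponent of the error

**Theorem 13.** *Suppose that $2\gamma^2m/L\to r\in(0,\infty)$ with $r\ne1$, and that $\mathrm{err}(0)\to0$. Put $\alpha=\frac{1-r}{2r}$ and $s_\lambda=\frac{1-r}{1+r}\cdot\frac{\lambda}{1-\lambda}$. Then*
$$
\frac{\ln\mathrm{err}(\lambda)}{\ln\mathrm{err}(0)}\to
\begin{cases}
0&\text{if }r\le1/3,\\[4pt]
\displaystyle\frac{\sin\pi\alpha}{\pi}\int_{s_\lambda}^\infty\frac{s^{-\alpha}}{1+s}\,ds&\text{if }1/3<r<1,\\[8pt]
1&\text{if }r>1.
\end{cases}
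$$

The middle expression is strictly between $0$ and $1$. For $r=\lambda=1/2$ it equals $(2/\pi)\arctan\sqrt3=2/3$.

**Proof.** By Theorem 6 and (6), $\gamma^2v(0)\to\infty$ and $-\ln\mathrm{err}(0)\sim2\gamma^2v(0)$.

Suppose $r>1$. Use (13) with $x=-\sqrt y$, and let $t=\lceil z(x)\rceil$. Then $\ln\ell(t)\ge(r-o(1))L$, so $\rho(t)\to1$ and $v(t)\sim k(t)$. By (5), $k(t)\sim K$. Since $v(0)\le K$, Theorem 3 gives the claim.

Now suppose $r<1$, and write $P(z)=\mathbb P_0[Z=z]$. Let $z_0$ be the least positive integer with the parity of $m$ such that $\omega(z_0)\ge1$. Then $\omega(z_0)\to1$ and $hz_0\sim(1+r)L$, so $z_0/m\sim(1+\alpha)h$.

Put $u=h(z-z_0)$, which ranges over a lattice of spacing $2h\to0$. Using $P(z+2)/P(z)=(m-z)/(m+z+2)$, we obtain, uniformly for bounded $u$,
$$
P(z)/P(z_0)\sim e^{-(1+\alpha)u},\qquad\omega(z)\sim e^u,\qquad a(z)\to1.
$$
The ratio $P(z+2)/P(z)$ decreases in $z$. Hence $P(z)/P(z_0)\le e^{-(1+\alpha')u}$ for all $z$, for some $\alpha'\to\alpha$. Also $\omega(z)\le3e^u$ for all $z\ge0$.

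For a positive integer $t$, the quantities $n(t)-k(t)$, $k(t)$ and $v(t)$ equal $2(N-K)$ times the sums over $z\ge t$ of $P$, $P\omega$ and $Pa^2\omega^2/(1+\omega)$, respectively. For constant $s>0$, let $t_s=\lceil z_0+(\ln s)/h\rceil$, and put $B=(N-K)P(z_0)/h$. The bounds above give dominated convergence of the Riemann sums:
$$
\frac{n(t_s)-k(t_s)}B\to\frac{s^{-1-\alpha}}{1+\alpha},\qquad
\frac{k(t_s)}B\to\frac{s^{-\alpha}}\alpha,\qquad
\frac{v(t_s)}B\to J(s):=\int_s^\infty\frac{x^{-\alpha}}{1+x}\,dx.
$$
If $r>1/3$, then $\alpha<1$, and the same bounds dominate the sum for $v$ on the whole line. So $v(0)/B\to J(0)=\pi/\sin\pi\alpha$. If $r\le1/3$, then $J(0)=\infty$, and $v(0)\ge v(t_s)$ for every $s$ gives $v(0)/B\to\infty$.

The first two limits show that $\rho(t_s)\to s/\big(s+\frac{1-r}{1+r}\big)$, which equals $\lambda$ at $s=s_\lambda$. Fix $0<s'<s_\lambda<s''$, and let $\lambda'=\lambda\pm C\delta$. Eventually $F(\lambda')\le\Psi(v(t_{s''}))$. On the other hand, a random threshold with $\mathbb E\rho(t)\ge\lambda'$ exceeds $t_{s'}$ with probability at least $\lambda'-\rho(t_{s'})$. So $F(\lambda')$ is at least a positive constant times $\Psi(v(t_{s'}))$.

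By Theorem 6 and (6), the ratio in the theorem lies between $J(s'')/J(0)-o(1)$ and $J(s')/J(0)+o(1)$. Let $s'$ and $s''$ tend to $s_\lambda$. ∎

## 7 Relaxations of some assumptions

### 7.1 Unknown parameters

The sample size $m_*$ can be reached without knowing $K$ or $\gamma$. Number the variables by decreasing score. Let $j$ be the largest index such that the $p$-value $\mathbb P_0[T\ge T_j]$ is at most $(1-\lambda)j/N$, or $0$ if there is none. Output the sign of $\sum_{i\le j}\operatorname{sign}(Z_i)X_i$, which includes all $j$ variables.

This selection rule is the procedure of Benjamini and Hochberg (1995). They proved that, when the $p$-values are independent and the null ones are uniform, it selects an expected fraction of at most $1-\lambda$ null variables. The algorithm is therefore $\lambda$-exclusive for all parameter values simultaneously.

**Proposition 14.** *Under the assumptions of Theorem 11(b), the error of this algorithm goes to $0$.*

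**Proof.** Call variable $i$ misleading if $\theta_i\operatorname{sign}(Z_i)=-1$. The likelihood ratio of its type to type $0$ is then at most $1$. So the expected number of misleading variables with score at least $s$ is at most $K\,\mathbb P_0[T\ge s]$.

Apply (9) to the counts of all variables, of irrelevant variables, and of misleading variables. With probability $1-O(\gamma)$, all three suprema are at most $w=4\delta/\gamma$. Assume that they are.

The threshold $t$ from the proof of Theorem 11(b) has $N\,\mathbb P_0[T\ge t]=o(n(t))$ and $\gamma^2n(t)\to\infty$. At least $n(t)/2$ scores reach $t$, so $j\ge n(t)/2$. At most $(1+\delta)(1-\lambda)j+w$ selected variables are irrelevant, and at most $(1+\delta)jK/N+w$ are misleading. The voting sum, multiplied by $Y$, thus has mean at least $2\gamma(\lambda-o(1))j$. By (5), the error is at most $\exp(-2\gamma^2(\lambda-o(1))^2j)\to0$. ∎

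### 7.2 Variables with different strengths

Helmbold and Long suggested analyzing weighted votes when the relevant variables vary in strength. Let the $\theta_i$ with $i\in\mathcal R$ be drawn independently from a known distribution $\nu$ on $[-1,1]\setminus\{0\}$ that is either symmetric or supported on $(0,1]$. Errors and exclusiveness are now averaged over this draw, and the worst case is taken over $\mathcal R$. Put
$$
\ell_s(z)=(1-4\gamma^2s^2)^{m/2}e^{z\operatorname{artanh}(2\gamma s)},\qquad
\ell=\int\ell_s\,d\nu(s),\qquad a=\frac1\ell\int s\,\ell_s\,d\nu(s).
$$
In the positive case, base the score on $(Z+m)/2$ instead of $|Z|$.

Theorem 6 holds for every such $\nu$, with the same constants. Its proof used only independence across variables given $\mathcal R$, identity (10), the posterior described in Section 5.1, the bound $|\theta_i|\le1$, and the monotonicity of $\ell$ and $a^2$ in the score. Only the last needs checking. The function $a$ is nondecreasing, because the family $\ell_s$ has monotone likelihood ratio. In the symmetric case, $a$ is odd and $\ell$ is a mixture of hyperbolic cosines. In the positive case, $a>0$ and every $\ell_s$ is increasing.

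The point mass at $1$ gives the positively correlated sources used in the lower bound of Helmbold and Long. Estimate (13) still holds for them. So does the proof of Theorem 11, with the thresholds applied to $Z$ instead of $|Z|$.

### 7.3 Constant classifiers

Assigning constant classifiers a value of $\mathrm{rel}$ below $1$ can only increase $\mathrm{err}(\lambda)$, so our lower bounds are unaffected. The limit $\lambda/2$ in Corollary 12 is also unchanged. To see this, take $x=\frac12\sqrt{\ln K}$ and $t=\lceil z(x)\rceil$. In that range of parameters, (13) gives $\rho(t)\to1$ and (8) gives $n(t)\ge K^{3/4-o(1)}$. A majority vote over the variables with score at least $t$, multiplied by a random sign, has error $1/2$. By (11), it has $\mathbb E\,\mathrm{rel}\to1$ under any convention. Output it with probability $\lambda+o(1)$, and run $\mathcal M_0$ otherwise.

## 8 Conclusions

For weakly relevant, conditionally independent variables, the tradeoff between accuracy and exclusiveness is governed by one convex curve, which randomized threshold votes attain. When relevant variables are rare, there are two critical sample sizes. Below $m_*$, an algorithm that reliably keeps a constant fraction of its variables relevant does asymptotically no better than guessing. At any constant fraction of $\ln(N/K)/(2\gamma^2)$, exclusiveness still costs part or all of the optimal error exponent.

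The algorithms that attain the whole curve use $K$ and $\gamma$. We showed that $m_*$ can be reached without this knowledge, and leave open whether the whole curve can.

## Appendix A

### A.1 Proof of (6) and (7)

Let $H=-\ln\bar\Phi$. The standard Mills ratio bounds give $x\le H'(x)\le1+x$ for $x\ge0$. Integrating proves (6). In particular $H(x)\ge(1+x^2)/2$, so both $H'/H$ and $xH'/H$ are at most $3$. Hence $H(ax+b)\le e^{3b}H(ax)\le a^3e^{3b}H(x)$, which is (7). ∎

### A.2 Proof of (8)

We use Cramér's tilting argument. Let $\epsilon=(1+x)\beta$, $\Sigma=\sum_i\xi_i$ and $\Lambda(s)=\ln\mathbb Ee^{s\Sigma}$. For $0\le s\le2x$, tilting by $e^{s\Sigma}$ changes the law of each $\xi_i$, and hence its variance, by a factor $1+O(\epsilon)$. So $\Lambda''=1+O(\epsilon)$ on this range, and $\Lambda'(s)=x$ for some $s=(1+O(\epsilon))x$. With $\mathbb E_s$ denoting the tilted expectation,
$$
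\mathbb P[\Sigma>x]=e^{\Lambda(s)-sx}\,\mathbb E_s\big[e^{-s(\Sigma-x)};\Sigma>x\big],\qquad \Lambda(s)-sx=-(1+O(\epsilon))x^2/2.
$$
By the Berry–Esseen inequality, the expectation is $M\big(s\sqrt{\Lambda''(s)}\big)+O(\beta)$, where $M(u)=e^{u^2/2}\bar\Phi(u)$. The same is true with $\ge$ in place of $>$.

Now $M(u)$ decreases, $uM(u)$ increases, and $M(x)\ge1/(\sqrt{2\pi}(1+x))$. So the expectation is $(1+O(\epsilon))M(x)$, and the probability is $\bar\Phi(x)e^{O(\epsilon(1+x^2))}$. Since $H(x)\ge(1+x^2)/2$, this is (8). ∎

### A.3 Proof of (9)

We may assume $g(0)>0$. By continuity, choose $m+1=t_0>t_1>\dots>t_J=0$ with $J=\lceil g(0)\rceil$ and $g(t_j)=\min\{j,g(0)\}$. Let $D_j=|\hat g(t_j)-g(t_j)|-\delta g(t_j)$. Since $g$ and $\hat g$ are monotone, $W\le2+\max_jD_j$.

For $|s|\le1$ we have $\mathbb Ee^{s(\hat g-g)}\le e^{(e^s-1-s)g}\le e^{s^2g}$. Taking $s=\pm\delta/2$ gives $\mathbb Ee^{\delta D_j/2}\le2e^{-\delta^2g(t_j)/4}$. Summing over $j$,
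$$
\mathbb Ee^{\delta W/2}\le2e^\delta(2+4/\delta^2)\le36/\delta^2.
$$
∎
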